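# Bounding Causal Effects from Discretized Data: What the Bins Decide

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on causal effects can be tightened, without a known causal diagram, by exploiting the Partial Ancestral Graph (PAG) of the data. These bounds are defined for discrete variables, so continuous measurements are binned first. We ask how much of the result is decided by the bins. For generic continuous models with latent variables we find a sharp threshold. With four or more ordered levels per variable, all choices of cut points give the same PAG, and the sharp bounds for a single outcome are valid and reduce to natural bounds. With three levels, cut points can make a strong effect appear null. With two, they can make a null effect appear identified anywhere within the natural bounds. Both failures occur on open sets of models. If a level may be a union of intervals, marginal independences are the only constraint left: a generic model, or any nonsingular Gaussian vector, can be binned so as to be exactly faithful to any diagram that retains them.

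## 1 Introduction

A biologist who knocks out a protein wants to know how its pathway will respond. Observational data rarely determine such an effect, but they do restrict it. The natural bounds of Robins (1989) and Manski (1990),

$$P(\mathbf x,y)\le P_{\mathbf x}(y)\le P(\mathbf x,y)+1-P(\mathbf x),$$

hold in every causal diagram. Bellot (2024) improved on them using only the Markov equivalence class of the diagram, which under faithfulness is determined by the conditional independences in the data.

For continuous measurements, the two ingredients of this approach conflict. The bounds need discrete variables: the natural bounds are vacuous when $P(\mathbf x)=0$. The independences belong to the original variables, and conditioning on a bin need not block a path (Sun et al., 2025). Bellot's protein signalling example, for instance, uses measurements reduced to three levels. We ask which equivalence classes, and which bounds, can be obtained from one system by varying the bins.

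Faithfulness is usually defended on the ground that its violations are atypical (Meek, 1995; Boeken et al., 2024). That defence concerns variables fixed in advance. Cut points range over a continuum and are often chosen after seeing the data. What is needed is that a typical model be faithful *for all cut points at once*. We determine when this is so.

- **Section 3.** Generically, an accidental independence requires a certain number of cut points (Prop. 1). As a result, faithfulness holds for all ordered binnings with at least four levels simultaneously (Prop. 2).
- **Section 4.** In that regime we derive the sharp bounds and show that they contain the true effect (Prop. 3). Four cannot be lowered to three or two (Props. 4 and 5).
- **Section 5.** We characterize the diagrams obtainable when levels are unions of intervals (Prop. 6). A Gaussian vector without zero correlations yields every diagram.

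### 1.1 Preliminaries

Bold letters denote sets. A structural causal model (SCM) assigns each variable a function of other variables and of independent exogenous terms. Its diagram has $X\to Y$ if $X$ is an argument of $f_Y$, and $X\leftrightarrow Y$ if $f_X$ and $f_Y$ share an exogenous argument. Diagrams are acyclic, and each node counts as its own ancestor.

Diagrams with the same $d$-separations are Markov equivalent, and a PAG represents one such class. A distribution is *faithful* to a diagram or PAG if its conditional independences are exactly the $d$-separations. A directed edge of a PAG is *visible* if the PAG certifies that it is unconfounded (Appendix A.1). An effect is *null* if $P_{\mathbf x}(\mathbf y)=P(\mathbf y)$.

## 2 Problem formulation

Let $\mathcal D$ be a directed acyclic graph (DAG) whose nodes $1,\dots,n$ are observed and whose other nodes are latent. Node $i$ carries a variable $W_i\in[0,1]$.

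**Definition 1 (Continuous model).** A model on $\mathcal D$ is a tuple $p$ of continuous, strictly positive conditional densities $p_i(w_i\mid \mathbf w_{pa(i)})$. The set of models, with the supremum norm, is $\Omega(\mathcal D)$.

Each model is realized by an SCM $W_i=f_i(\mathbf W_{pa(i)},U_i)$ with independent uniform $U_i$. A property is *generic* if it holds on a countable intersection of dense open sets. Since $\Omega(\mathcal D)$ is a Baire space, a generic property cannot fail throughout a nonempty open set.

**Definition 2 (Binning).** A binning cuts the range of each observed $W_i$ at $m_i$ points and labels the resulting intervals with $1,\dots,k_i$, using every label, where $k_i\ge2$. The level $V_i$ is the label of the interval containing $W_i$. The binning is *ordered* if $m_i=k_i-1$ and the labels increase from left to right.

We write $P$ for the distribution of $\mathbf V=\{V_1,\dots,V_n\}$. Members of $\mathbf V$ are also called $X,Y,A,\dots$ and are identified with their nodes.

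**Definition 3 (True effect).** A rule for $do(\mathbf x)$ gives, for each $X\in\mathbf X$, a measurable map $\rho_X$ from $[0,1]$ into bin $x$ that is the identity on that bin. The true effect is the probability of $Y=y$ after each $f_X$ is replaced by $\rho_X\circ f_X$.

Units already at the prescribed level are thus left alone. Our positive result holds for every rule. Its counterpart on the analyst's side is the following.

**Definition 4 (Data-driven range).** Let $P$ be faithful to a PAG. The data-driven range is the set of values of $P_{\mathbf x}(y)$ over all SCMs on $\mathbf V$ that induce $P$ and whose diagram lies in the class of that PAG.

Every sound bounding algorithm returns an interval containing this set.

## 3 Equivalence Classes of Binned Variables

**Definition 5 (Dependence graph).** The graph $\mathcal B$ on $\mathbf V$ has an edge $X\leftrightarrow Y$ whenever $X$ and $Y$ have a common ancestor in $\mathcal D$. The set $\texttt{Nb}(X)$ consists of $X$ and its neighbours in $\mathcal B$.

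Each $V_i$ is a function of the exogenous terms of its ancestors, so the levels form an SCM with diagram $\mathcal B$. In particular $P$ *respects* $\mathcal B$, meaning that disjoint sets with no edge between them are independent. In $\mathcal B$, the sets $\mathbf A,\mathbf B$ are $d$-separated by $\mathbf C$ exactly when no component of the subgraph on $\mathbf A\cup\mathbf B\cup\mathbf C$ meets both. A distribution that respects $\mathcal B$ therefore satisfies all its $d$-separations. The next result limits what else it can satisfy.

**Proposition 1 (Counting cut points).** *For every $\mathcal D$ and generic $p\in\Omega(\mathcal D)$, the following holds for all binnings. If $\mathbf S$ is connected in $\mathcal B$ and $A\perp\!\!\!\perp B\mid\mathbf S\setminus\{A,B\}$ for distinct $A,B\in\mathbf S$, then*

$$\sum_{i\in\mathbf S}m_i\ \ge\ \prod_{i\in\mathbf S}(k_i-1).\tag{1}$$

The left side counts the analyst's degrees of freedom, and the right side counts equations that the independence imposes. The work in the proof is to move these equations independently of one another while staying inside an arbitrary sparse DAG.

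**Proposition 2 (Ordered bins).** *For every $\mathcal D$ and generic $p$, the following hold for all ordered binnings.*

1. *If all $k_i\ge4$, then $P$ is faithful to $\mathcal B$.*
2. *If all $k_i\ge3$ and $P$ is faithful to a PAG, then that PAG has no visible edge, and every effect it identifies is null.*

## 4 Bounding Causal Effects with Ordered Bins

With four levels the PAG no longer depends on the cut points, and the bounding problem has an explicit solution.

**Proposition 3 (Four levels).** *Let $P$ be faithful to $\mathcal B$, as in Prop. 2(1). For treatments $\mathbf X$ and an outcome $Y\notin\mathbf X$, put $\mathbf X_Y=\{X\in\mathbf X:\texttt{Nb}(X)\subseteq\texttt{Nb}(Y)\}$. The data-driven range of $P_{\mathbf x}(y)$ is*

$$\big[\,P(\mathbf x_Y,y),\ P(\mathbf x_Y,y)+1-P(\mathbf x_Y)\,\big],\tag{2}$$

*and it contains the true effect under every rule.*

The PAG discards the treatments that marginal independences show to be non-causes. For the rest, no sound method improves on the natural bounds.

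**Example 1 (Loss of identification).** Let $\mathcal D$ be $A\to X\leftarrow B$, $X\to Y$. If these variables were discrete to begin with, the PAG would give $P_x(y)=P(y\mid x)$. After binning, $\mathcal B$ lacks only the edge between $A$ and $B$. The natural bounds are then sharp for both $P_x(y)$ and $P_y(x)$. We can still conclude that no other variable affects $A$ or $B$. ∎

For ordered bins, (1) holds with equality for two ternary variables and for four binary variables. Both cases can be exploited.

**Proposition 4 (Three levels can hide an effect).** *Let $\varepsilon>0$. There is a nonempty open set of models on a three-node DAG, each of which has an ordered three-level binning with the following properties. The distribution $P$ is faithful to a PAG that identifies $P_x(y)=P(y)<\varepsilon$. The true effect, under the rule that moves units to the midpoint of bin $x$, exceeds $1-\varepsilon$.*

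**Proposition 5 (Two levels can create an effect).** *Take a positive $2\times2$ table for $(X,Y)$, a value $\alpha$ within its natural bounds for $P_x(y)$, and $\varepsilon>0$. There is a nonempty open set of models on a four-node DAG in which $X$ has no children, each of which has an ordered two-level binning with the following properties. The margin $P(X,Y)$ is within $\varepsilon$ of the table. The distribution $P$ is faithful to a PAG with a visible edge $X\to Y$, which identifies $P_x(y)$ at a value within $\varepsilon$ of $\alpha$.*

In both results the independences are exact and the bins have nearly equal widths. No tuning of the mechanisms is involved: when they change slightly, a slight change of cut points restores the false conclusion.

**Example 2 (Protein signalling).** Bellot (2024, Ex. 3) analyses the data of Sachs et al. (2005) with three ordered levels and a PAG that has two visible edges. By Prop. 2(2), no cut points produce that PAG exactly from a generic continuous model. The analysis must therefore be read as an approximation, or as assuming special mechanisms, such as ones that respond to levels alone. ∎

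**Remark (Cut points chosen from the sample).** Fix a generic $p$, numbers $k_i\ge4$ and a minimum bin width. By compactness, the quantities $\max_{a,b,\mathbf c}|P(a,b,\mathbf c)P(\mathbf c)-P(a,\mathbf c)P(b,\mathbf c)|$ for triples $d$-connected in $\mathcal B$ have a positive lower bound over all ordered binnings. With $s$ samples, empirical frequencies of boxes converge uniformly at rate $s^{-1/2}$. Tests with threshold $s^{-1/4}$ thus recover the PAG consistently, however the cut points were chosen from the same sample.

## 5 The arbitrariness of the PAG under unrestricted bins

A level need not be an interval. "Abnormal" may mean too low or too high, and a learned feature may group values more freely still. Prop. 1 then offers no protection, since $m_i$ is unbounded. We show that everything not excluded by $\mathcal B$ actually occurs.

**Proposition 6 (Unrestricted bins).** *Fix $k_1,\dots,k_n\ge2$. Let the observed variables follow either*

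- *a model from a certain dense open subset of $\Omega(\mathcal D)$, for any DAG $\mathcal D$; or*
- *any nonsingular Gaussian distribution, with $\mathcal B$ the graph of its nonzero correlations.*

*Then every distribution of $\mathbf V$ that respects $\mathcal B$ and is sufficiently close to uniform arises exactly from a binning.*

*Consequently, for a diagram $\mathcal G$ on $\mathbf V$, the following are equivalent.*

1. *Some binning has a distribution that is induced by an SCM with diagram $\mathcal G$ and is faithful to $\mathcal G$.*
2. *Every pair that is nonadjacent in $\mathcal B$ is marginally $d$-separated in $\mathcal G$.*

**Example 3 (A Gaussian chain).** Let $W_1\to W_2\to W_3\to W_4$ be linear Gaussian with nonzero coefficients. Then $\mathcal B$ is complete, so every PAG on four nodes arises by dichotomizing the variables separately. One dichotomization is faithful to $V_2\to V_4\leftarrow V_3$, $V_4\to V_1$. Its PAG certifies a non-null, unconfounded effect of the last variable on the first. ∎

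## 6 Conclusions

Binning is part of the causal assumptions behind data-driven bounds. Four ordered levels generically protect against every choice of cut points, but leave only the information in marginal independences. With fewer levels the cut points can produce false identification, and with unrestricted bins they can produce any class consistent with those independences. These results argue for learning the equivalence class before discretizing.

# Appendix

## A Background, related work, and limitations

### A.1 Background

An edge $X\to Y$ is visible if some $Z$ not adjacent to $Y$ has an edge into $X$, or a collider path into $X$ whose interior nodes are all parents of $Y$ (Zhang, 2008). In either case $Z$ has an edge into a parent of $Y$.

We use three published results.

- **Meek (1995).** For a DAG with finite state spaces of size at least two, almost all conditional probability tables give a faithful distribution. Replacing bi-directed edges by binary latent parents, every diagram therefore has faithful SCMs whose distributions are arbitrarily close to uniform.
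- **Jaber et al. (2019, Thm. 3).** A PAG does not identify $P_{\mathbf x}(\mathbf y)$ if some possibly directed path from $\mathbf X$ to $\mathbf Y$, with only its first node in $\mathbf X$, begins with an edge that is not visible.
- **Weyl (1916).** If no nontrivial integer combination of real polynomials $\phi_1,\dots,\phi_s$ is constant, the curve $x\mapsto(\phi_1(x),\dots,\phi_s(x))$, $x\in\mathbb R$, is dense modulo $2\pi$.

Joint cumulants are multilinear. They vanish when their arguments split into two nonempty independent groups. The cumulants of the subfamilies of a family determine the moments of their products, and conversely. The cumulant of one variable is its mean.

### A.2 Related work

That binning can destroy independence is well known. Sun et al. (2025, Thm. 2.1) prove it for a Gaussian triple and develop a corrected test. Ou and Nabi (2026) and Liu (2026) study the resulting bias in identified functionals. Our question includes the opposite phenomenon, the creation of independence.

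The closest genericity theorems are those of Meek (1995) and Boeken et al. (2024). They treat fixed variables and do not extend automatically to an uncountable family of binnings: Props. 4 and 5 show that the extension can be false. Spirtes and Scheines (2004) and Eberhardt (2016) show by example that causal conclusions depend on how variables are defined. Prop. 6 gives the exact extent of this dependence for coordinatewise binning.

Several ingredients have precedents. Coordinates indexed by connected sets are from Drton and Richardson (2008a), and the role of nested neighbourhoods is from Drton and Richardson (2008b). Sending hidden signals along paths resembles the parity constructions of Evans (2021). Removing randomization from a binning is in the spirit of Dvoretzky et al. (1951). Prop. 6 is analogous to the universality of high-rank polynomials (Kazhdan and Ziegler, 2020), which we do not use.

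### A.3 Limitations

All underlying variables are continuous. A natively discrete variable can still block paths, and mixed systems are not covered. Genericity is topological and makes no claim about a particular parametric family. Prop. 3 concerns a single outcome. The neighbourhood in Prop. 6 may be small and the number of cut points large. Finally, Props. 4–6 show that misleading binnings exist, not that a given discretization procedure will find them.

## B Proofs

We begin with two lemmas. The first stores extra variables in the fine digits of the $W_i$.

An *extended model* $q$ gives each node a pair $(w_i,\theta_i)$, with $\theta_i\in(\mathbb R/\mathbb Z)^R$, and a continuous positive conditional density $q_i(w_i,\theta_i\mid\mathbf w_{pa(i)},\boldsymbol\theta_{pa(i)})$. For an integer $M$, put $\theta^M(w)=(Mw,M^2w,\dots,M^Rw)\bmod1$, applied to each node separately. Define

$$q_i^M(w_i\mid\mathbf w_{pa(i)})=q_i\big(w_i,\theta^M(w_i)\mid\mathbf w_{pa(i)},\theta^M(\mathbf w_{pa(i)})\big)+r_i^M(\mathbf w_{pa(i)}),$$

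where $r_i^M$ makes the integral over $w_i$ equal to one. Note that $q_i^M$ is affine in $q_i$.

**Lemma 1.** *As $M\to\infty$, $r_i^M\to0$ uniformly, so $q^M\in\Omega(\mathcal D)$ for large $M$. For continuous $F$, uniformly over boxes $Q$,*

$$\mathbb E_{q^M}\big[\mathbb 1\{\mathbf W\in Q\}F(\theta^M(\mathbf W))\big]\to\mathbb E_q\big[\mathbb 1\{\mathbf W\in Q\}F(\boldsymbol\Theta)\big].$$

*Proof.* We claim that for continuous $G$, uniformly in $Q$,

$$\int_QG(\mathbf w,\theta^M(\mathbf w))\,d\mathbf w\to\int_Q\int G\,d\boldsymbol\theta\,d\mathbf w.$$

By Stone–Weierstrass it suffices to treat a monomial in $\mathbf w$ times a character of the torus. The trivial character gives equality. Otherwise the integral factors over nodes, and one factor oscillates at a frequency $\sum_en_eM^e$ that diverges in absolute value. Integration by parts shows that it tends to zero uniformly.

Both sides are 1-Lipschitz in $G$, so the convergence is also uniform over compact families of functions. Apply it in one variable to the family $q_i(\cdot\mid\mathbf w_{pa(i)},\boldsymbol\theta_{pa(i)})$ to get $r_i^M\to0$. Then apply it to $G=F\prod_iq_i$. ∎

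The second lemma produces variables that interact only in prescribed groups. Let $J$ be a finite index set. For each $j\in J$ take a set $\mathbf S_j$ of at least two nodes, connected in $\mathcal B$, and a spanning tree of it in $\mathcal B$. A *link* is an edge of one of these trees, labelled by $j$.

Suppose each link $e$, with ends $i,i'$, carries a pair $(\chi_{i,e},\chi_{i',e})$ of centred variables with nonzero covariance, and that different pairs are independent. For $i\in\mathbf S_j$, define the *key* $\xi_{i,j}$ as the product of the $\chi_{i,e}$ over the links of $j$ that end at $i$. Let $\gamma_j\ne0$ be the product of the covariances of the links of $j$.

**Lemma 2.** *Choose one key $\xi_{i,j(i)}$ for each $i$ in a nonempty set $\mathbf T$. Their product has mean zero unless every nonempty group $\{i:j(i)=j\}$ equals $\mathbf S_j$. If $\mathbf T=\mathbf S_j$ and all $j(i)=j$, this mean and the joint cumulant both equal $\gamma_j$. In every other case the joint cumulant is zero.*

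*Proof.* Different groups are independent. If a group is a nonempty proper subset of $\mathbf S_j$, some link of $j$ has exactly one end in it and contributes an independent centred factor. The full group has mean $\gamma_j$. With several groups the cumulant vanishes by independence. With one group, all nonempty proper subproducts have mean zero, so the cumulant equals the mean. ∎

Such pairs can be generated inside $\mathcal D$. The ends of a link $e$ have a common ancestor, so they are joined by a path $\pi_e$ without colliders. Give every node one torus coordinate per link, and put $\chi_{i,e}=\sqrt2\cos(2\pi\theta_{i,e})$. For $0<\delta<1/2$ let

$$\Gamma_i(\theta_i\mid\boldsymbol\theta_{pa(i)})=\prod_{(e,i'):\ i'\to i\text{ lies on }\pi_e}(1+\delta\chi_{i',e}\chi_{i,e}).\tag{3}$$

Each link contributes at most one factor, so $\Gamma_i$ is a conditional density. Under $\prod_i\Gamma_i$, different links are independent. Expanding the product along $\pi_e$ shows that its two end variables are centred with covariance $\delta^{|\pi_e|}$, where $|\pi_e|$ is the number of edges. Hence Lemma 2 applies.

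**Prop. 1 restated.** *Generically, for all binnings, $A\perp\!\!\!\perp B\mid\mathbf S\setminus\{A,B\}$ with $\mathbf S$ connected implies (1).*

*Proof.* Fix $\mathbf S,A,B$, numbers $m_i,k_i$ violating (1), and the labels of the intervals. For rational $\eta>0$, let $C_\eta$ be the compact set of cut vectors $\mathbf c$ on $\mathbf S$ whose intervals all have length at least $\eta$. Call a model *bad* if the independence holds for some $\mathbf c\in C_\eta$. The bad set is closed by compactness. There are countably many such choices, so it suffices to find a model that is not bad near any given $p$.

*Step 1: perturbing only the joint interaction of $\mathbf S$.* Let $h_d(w)=w^d-1/(d+1)$, which has integral zero. Take $J=\prod_{i\in\mathbf S}\{1,\dots,m_i\}$, with $\mathbf S_j=\mathbf S$ and the same tree and paths for all $j$. The keys from (3) then have a common value $\gamma_j=\gamma$.

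For $\mathbf t\in[-1,1]^J$, put $t_{i,j}=t_j$ if $i=A$ and $t_{i,j}=1$ otherwise. Define

$$q_i^{\mathbf t}=\Big(p_i+\delta\sum_{j\in J}t_{i,j}\,h_{j_i}(w_i)\,\xi_{i,j}\Big)\Gamma_i\quad(i\in\mathbf S),\qquad q_i^{\mathbf t}=p_i\Gamma_i\quad(i\notin\mathbf S).$$

Integrating over $w_i$ and then $\theta_i$ shows that these are normalized. For small $\delta$ they are positive and as close to $p_i$ as we wish. Fix such a $\delta$.

Expand $\prod_iq_i^{\mathbf t}$ and integrate over $\boldsymbol\theta$. By Lemma 2, the surviving terms either contain no factor $h$, or contain one at every node of $\mathbf S$ with a common $j$. In the latter terms, $\prod_{i\notin\mathbf S}p_i$ integrates to one over the nodes outside $\mathbf S$, taken in reverse topological order. The density of $\mathbf W_{\mathbf S}$ is therefore

$$p(\mathbf w_{\mathbf S})+\gamma\delta^{|\mathbf S|}\sum_jt_j\prod_{i\in\mathbf S}h_{j_i}(w_i).\tag{4}$$

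Its proper margins do not depend on $\mathbf t$.

*Step 2: full rank.* The independence implies that

$$E_{\mathbf v}=P(\mathbf v)-\frac{P(\mathbf v_{\mathbf S\setminus A})\,P(\mathbf v_{\mathbf S\setminus B})}{P(\mathbf v_{\mathbf S\setminus\{A,B\}})}$$

vanishes for each of the $\prod_i(k_i-1)$ values $\mathbf v$ of $\mathbf S$ with all $v_i<k_i$. Under (4),

$$\partial_{\mathbf t}E=\gamma\delta^{|\mathbf S|}\bigotimes_{i\in\mathbf S}H_i(\mathbf c),$$

where $H_i$ is the matrix of integrals of $h_1,\dots,h_{m_i}$ over bins $1,\dots,k_i-1$.

A polynomial of degree at most $m_i$ with integral zero on each of $m_i+1$ intervals has $m_i+1$ roots, so it vanishes. By dimension, the span of $h_1,\dots,h_{m_i}$ realizes every vector of interval integrals that sums to zero. Thus each $H_i$ is onto, and so is their tensor product.

*Step 3: counting dimensions.* Pass to the models $(q^{\mathbf t})^M$, which are close to $p$ for large $M$. Only one kernel depends on $\mathbf t$, so their binned distributions are affine in $\mathbf t$. By Lemma 1, the coefficients converge uniformly in $\mathbf c$ to those given by (4). The denominators in $E$ are bounded below on $C_{\eta/2}$. For large $M$, therefore, $\partial_{\mathbf t}E$ is onto throughout the compact set $C_{\eta/2}\times[-1,1]^J$.

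The densities are continuous, so $E$ is $C^1$ in $(\mathbf c,\mathbf t)$. Its zeros in the interior of this set form a $C^1$ manifold, possibly empty, of dimension

$$|J|+\sum_{i\in\mathbf S}m_i-\prod_{i\in\mathbf S}(k_i-1)<|J|.$$

The projection of this manifold to the $\mathbf t$-coordinates has measure zero. Any interior $\mathbf t$ outside the projection gives a model that is not bad. ∎

**Prop. 2 restated.** *Generically, ordered binnings with at least four levels are faithful to $\mathcal B$. With at least three levels, a faithful PAG has no visible edge and identifies only null effects.*

*Proof.* Suppose $A\perp\!\!\!\perp B\mid\mathbf C$ in $P$, although $A$ and $B$ lie in one component $\mathbf S$ of the subgraph of $\mathcal B$ on $\mathbf C\cup\{A,B\}$. This component is independent of the rest of $\mathbf C$, so $A\perp\!\!\!\perp B\mid\mathbf S\setminus\{A,B\}$. If all $k_i\ge k$, then (1) with $m_i=k_i-1$ gives

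$$(k-1)^{|\mathbf S|-1}\max_{i\in\mathbf S}m_i\le\prod_{i\in\mathbf S}m_i\le\sum_{i\in\mathbf S}m_i\le|\mathbf S|\max_{i\in\mathbf S}m_i.$$

For $k=4$ this is impossible. Every conditional independence between two variables is thus a $d$-separation of $\mathcal B$. An independence between sets implies one for each pair, and $d$-separation of sets is defined pairwise. This proves the first claim.

For $k=3$ the inequality forces $\mathbf S=\{A,B\}$. Hence any pair that is independent given some set is marginally independent. Suppose that $P$ is faithful to a PAG with a visible edge $X\to Y$. Some $Z$ not adjacent to $Y$ then has an edge into a parent of $Y$. This gives a path without colliders, so $Z$ and $Y$ are marginally dependent. Being nonadjacent, they are independent given some set, a contradiction.

By Jaber et al.'s criterion, a PAG without visible edges identifies an effect only if it has no possibly directed path from $\mathbf X$ to $\mathbf Y$. That effect is null. ∎

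**Prop. 3 restated.** *If $P$ is faithful to $\mathcal B$, the data-driven range is (2) and contains the true effect.*

*Proof.* In $\mathcal D$, and in every diagram Markov equivalent to $\mathcal B$, the set $\texttt{Nb}(X)$ consists of the observed nodes that share an ancestor, observed or latent, with $X$. If $X$ is an ancestor of $Y$, it follows that $\texttt{Nb}(X)\subseteq\texttt{Nb}(Y)$. All treatments that are ancestors of $Y$ thus belong to $\mathbf X_Y$.

Consider the event that $\mathbf X_Y=\mathbf x_Y$ without intervention. On this event, induction along a topological order shows that the intervention changes no ancestor of $Y$. This holds both for $do(\mathbf x)$ in a discrete SCM and for any rule in the continuous one. The event contributes $P(\mathbf x_Y,y)$ to the effect, and its complement contributes between $0$ and $1-P(\mathbf x_Y)$. So the range and the true effect lie in (2).

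For the converse, start from the SCM $V_i=g_i(\mathbf U_{an(i)})$ with diagram $\mathcal B$. Let $Y$ also read each $X\in\mathbf X_Y$ and its exogenous terms. If $X=g_X(\mathbf U_{an(X)})$ for all these $X$, let $Y$ keep its original value. Otherwise let it take the value $y$ with probability $\lambda$, and another value with probability $1-\lambda$, using private noise. The observational distribution is unchanged, and

$$P_{\mathbf x}(y)=P(\mathbf x_Y,y)+\lambda\,(1-P(\mathbf x_Y)).$$

As $\lambda$ runs over $[0,1]$, this covers (2).

Since $\texttt{Nb}(X)\subseteq\texttt{Nb}(Y)$, no new bi-directed edge appears. The new diagram $\mathcal B^+$ adds only the edges $X\to Y$, so it retains every $d$-connection of $\mathcal B$. Now take any SCM faithful to $\mathcal B^+$ and substitute the equations of $\mathbf X_Y$ into that of $Y$. By the same inclusion, the result has diagram $\mathcal B$, and it has the same distribution. Every $d$-separation of $\mathcal B$ therefore holds in $\mathcal B^+$, and the two are Markov equivalent. ∎

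The next lemma makes an independence persist under perturbation of the model. Consider an ordered binning with cuts $\mathbf c$ and a set $\mathbf S=\{A,B\}\cup\mathbf C$. Call a cell of $\mathbf S$ *active* if its levels of $A$ and $B$ are both below the top level.

**Lemma 3.** *Let a continuous positive density on $[0,1]^n$ satisfy $A\perp\!\!\!\perp B\mid\mathbf C$ at cuts $\mathbf c^*$. Suppose there is a bijection $\nu$ from the active cells to the cut points of $\mathbf S$ that assigns to each cell a coordinate of its upper corner. Then there are arbitrarily close densities $\tilde p$ with the same binned distribution at $\mathbf c^*$, and the same margins on $\mathbf S\setminus A$ and $\mathbf S\setminus B$, with the following property. Every continuous density sufficiently near $\tilde p$ satisfies the independence at some cuts, and these cuts tend to $\mathbf c^*$ as the density tends to $\tilde p$.*

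*Proof.* For an active cell $\mathbf v$, let $\bar E_{\mathbf v}(\mathbf c)=\sum_{\mathbf v'\le\mathbf v}E_{\mathbf v'}$, with $E$ given by the formula in the proof of Prop. 1. Since $E$ sums to zero over the levels of $A$, and over those of $B$, the independence is equivalent to $\bar E=0$. Moreover $\bar E_{\mathbf v}$ is the distribution function of $\mathbf W_{\mathbf S}$ at the upper corner of $\mathbf v$, minus a function of the two margins.

Choose a smooth $\beta(\mathbf w_{\mathbf S})$ supported in small disjoint neighbourhoods of the active corners at $\mathbf c^*$. Near the corner of $\mathbf v$, let it equal $w_i-c^*_{\nu(\mathbf v)}$, where $i$ is the node of the cut $\nu(\mathbf v)$. Its support avoids the faces $w_A=1$ and $w_B=1$, and every face on which a coordinate is zero.

Add $\lambda\big(\prod_{i\in\mathbf S}\partial_i\big)\beta$ to the density, which stays positive for small $\lambda$. This adds $\lambda\beta$ to the distribution function of $\mathbf W_{\mathbf S}$ and preserves both margins. It also preserves the binned distribution at $\mathbf c^*$, because $\beta$ vanishes on that grid.

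Near $\mathbf c^*$, the function $\bar E_{\mathbf v}$ increases by $\lambda(c_{\nu(\mathbf v)}-c^*_{\nu(\mathbf v)})$. Its Jacobian in the cuts of $\mathbf S$, ordered by $\nu$, thus increases by $\lambda$ times the identity, and is invertible for all small $\lambda\ne0$. Both $\bar E$ and this Jacobian depend continuously on the density. The implicit function theorem completes the proof. ∎

**Props. 4 and 5 restated.** *On open sets of models, three ordered levels can hide a strong effect, and two can report any value in the natural bounds for a null effect.*

*Proof.* We first realize a positive table $P^*$ on $\{1,\dots,k\}^n$ with bins of equal width. Let $\psi_\ell$ be a continuous density supported on bin $\ell$ and positive at its midpoint, and put $\varphi_\ell=(1-\tau)\psi_\ell+\tau$. The bin masses of the $\varphi_\ell$ form a stochastic matrix that tends to the identity as $\tau\to0$. Apply its inverse to each coordinate of $P^*$. For small $\tau>0$ this gives a positive table $P^\circ$ with the same marginal independences. The density

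$$\sum_{\mathbf v}P^\circ(\mathbf v)\prod_i\varphi_{v_i}(w_i)\tag{5}$$

is continuous and positive, retains those independences, and has binned distribution $P^*$.

*Three levels.* Choose a positive $P^*$ faithful to $Z\to X\leftarrow Y$, with $P^*(y)<\varepsilon$ and $P^*(y\mid x,z)>1-\varepsilon$ for all $z$. To obtain one, let $X$ copy $Y$ with very little noise and perturb the tables using Meek's theorem. Regard (5) as a model on the complete DAG with order $Z,X,Y$.

Given $W_Z$, and given that $W_X$ is the midpoint of bin $x$, the probability of $Y=y$ is a weighted average of three numbers that tend to the $P^*(y\mid x,z)$ as $\tau\to0$. For small $\tau$, the true effect therefore exceeds $1-\varepsilon$.

Apply Lemma 3 to $Z\perp\!\!\!\perp Y$. With cuts $z_1,z_2,y_1,y_2$, use the assignment

$$(z_1,y_1)\mapsto z_1,\quad(z_1,y_2)\mapsto y_2,\quad(z_2,y_2)\mapsto z_2,\quad(z_2,y_1)\mapsto y_1.$$

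On an open set of models we obtain a $P$ with $Z\perp\!\!\!\perp Y$ that is close enough to $P^*$ to retain all its dependences. Its PAG has an arrowhead at $X$ on the edge between $X$ and $Y$, and gives $P_x(y)=P(y)$. Both strict inequalities persist by continuity.

*Two levels.* Let $T$ be the given table, labelled so that $x=y=1$, and write $\alpha=T(1,1)+r\,T(X=2)$ with $r\in[0,1]$. Consider the DAG $\mathcal G$ with edges $A\to X\leftarrow Z$, $Z\to Y$ and $X\to Y$. In its PAG the edge $X\to Y$ is visible, and

$$P_x(y)=\sum_zP(y\mid x,z)P(z)\tag{6}$$

(see Bellot, 2024, Ex. 2, where $P(y\mid x,z)P(z)$ is identified).

Let $Z$ have distribution $T(X)$, and let $X$ copy $Z$ with very little noise. Put $P^*(Y\mid X=z,Z=z)=T(Y\mid X=z)$ and $P^*(Y=1\mid X=1,Z=2)=r$. After a small perturbation, $P^*$ is positive and faithful to $\mathcal G$, its margin is close to $T$, and (6) is close to $\alpha$.

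In (5), $W_A$ and $W_Z$ are independent. So (5) is a model on the DAG $\mathcal D$ with $A\to Y\leftarrow Z$ and with edges from $A,Z,Y$ to $X$. Apply Lemma 3 to $A\perp\!\!\!\perp Y\mid X,Z$, using the assignment

$$(c_A,c_Y,1,1)\mapsto c_A,\quad(c_A,c_Y,c_X,1)\mapsto c_X,\quad(c_A,c_Y,1,c_Z)\mapsto c_Z,\quad(c_A,c_Y,c_X,c_Z)\mapsto c_Y.$$

The perturbation preserves the margin of $(W_A,W_X,W_Z)$, so it stays in $\Omega(\mathcal D)$. For all nearby models the resulting $P$ satisfies both $A\perp\!\!\!\perp Z$ and $A\perp\!\!\!\perp Y\mid X,Z$. It thus factorizes according to $\mathcal G$, and it is faithful because it is close to $P^*$. ∎

**Prop. 6 restated.** *For a dense open set of models, and for every nonsingular Gaussian, binnings realize all distributions near uniform that respect $\mathcal B$, and hence exactly the diagrams that retain its marginal independences.*

*Proof.* Let $I$ be the set of pairs $(\mathbf S,\mathbf v)$ with $\mathbf S$ nonempty and connected in $\mathcal B$, and with $v_i<k_i$ for all $i\in\mathbf S$. For functions $g=(g_{i,\ell})_{\ell<k_i}$, let $K_{\mathbf S,\mathbf v}(g)$ be the joint cumulant of $(g_{i,v_i}(W_i))_{i\in\mathbf S}$. For a distribution $P$, let $K_{\mathbf S,\mathbf v}(P)$ be the joint cumulant of the indicators of $V_i=v_i$. If $P$ respects $\mathcal B$, its cumulants on disconnected sets vanish, so $K(P)$ determines $P$.

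*Step 1: a sufficient condition.* Suppose there are $r>0$ and bounded continuous real functions $g^{\mathbf u}$, affine in $\mathbf u$, such that

$$\max_{\mathbf u\in[-1,1]^I}\|K(g^{\mathbf u})-r\mathbf u\|_\infty<r/2.\tag{7}$$

Put $a_{i,\ell}=1/k_i+\epsilon g^{\mathbf u}_{i,\ell}$ for $\ell<k_i$, and $a_{i,k_i}=1-\sum_{\ell<k_i}a_{i,\ell}$. Fix $\epsilon>0$ so small that these are positive for all $\mathbf u$. The distribution $P^{\mathbf u}(\mathbf v)=\mathbb E\prod_ia_{i,v_i}(W_i)$ satisfies

$$K_{\mathbf S,\mathbf v}(P^{\mathbf u})-K_{\mathbf S,\mathbf v}(\mathrm{unif})=\epsilon^{|\mathbf S|}K_{\mathbf S,\mathbf v}(g^{\mathbf u}).$$

For an integer $L$, divide $[0,1]$, or $[-L,L]$ in the Gaussian case, into intervals of length $1/L$. Split each into $k_i$ pieces, labelled in order, with lengths proportional to the $a_{i,\ell}$ at its left endpoint. Give any tails the label 1. This is a binning, and its distribution $P^{\mathbf u,L}$ is continuous in $\mathbf u$.

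As $L\to\infty$, $P^{\mathbf u,L}\to P^{\mathbf u}$ uniformly in $\mathbf u$. If the density is replaced by a continuous function with compact support, this is convergence of Riemann sums. Approximation in $L^1$ gives the general case. For large $L$, the continuous map

$$\Phi(\mathbf u)_{\mathbf S,\mathbf v}=\frac{K_{\mathbf S,\mathbf v}(P^{\mathbf u,L})-K_{\mathbf S,\mathbf v}(\mathrm{unif})}{r\epsilon^{|\mathbf S|}}$$

is therefore within $1/2$ of the identity. If $\|\mathbf z\|_\infty\le1/2$, then $\mathbf u\mapsto\mathbf z+\mathbf u-\Phi(\mathbf u)$ maps the cube into itself. Brouwer's theorem gives a $\mathbf u$ with $\Phi(\mathbf u)=\mathbf z$. Every cumulant vector near that of the uniform distribution is thus attained by a binning. Binned distributions respect $\mathcal B$, so (7) implies the first claim.

*Step 2: a dense open set of models.* Condition (7) is open in $\Omega(\mathcal D)$. To show that it is dense, take keys for all $j=(\mathbf S,\mathbf v)\in I$ with $|\mathbf S|\ge2$, where $\mathbf S_j=\mathbf S$. For singletons put $\xi_{i,j}=\gamma_j=1$. Define

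$$g^{\mathbf u}_{i,\ell}=\sum_{j=(\mathbf S,\mathbf v):\ i\in\mathbf S,\ v_i=\ell}\lambda_{i,j}\,\xi_{i,j},\qquad\lambda_{i,j}=\begin{cases}u_j/\gamma_j&i=\max\mathbf S,\\1&\text{otherwise.}\end{cases}\tag{8}$$

Lemma 2 and multilinearity give $K(g^{\mathbf u})=\mathbf u$.

Given $p$, generate the keys with the extended model $q_i=p_i\Gamma_i$, and substitute $\theta_i=\theta^M(w_i)$ in (8). By Lemma 1, (7) holds for $q^M$ with $r=1$ once $M$ is large. Taking $\delta$ small and then $M$ large makes $q^M$ arbitrarily close to $p$.

*Step 3: Gaussian keys.* Standardize the variables and denote their correlations by $\sigma_{ii'}$. For complex $t$ put $e_t(w)=\exp(tw-t^2/2)$. Then

$$\mathbb E\prod_ie_{t_i}(W_i)=\exp\Big(\sum_{i<i'}\sigma_{ii'}t_it_{i'}\Big).\tag{9}$$

Use the same index set as in Step 2. A *half-link* is a link together with one of its ends. Number the half-links $h=1,2,\dots$ and put $s_h=x^{2^h}$ for real $x$. Two half-links $h,h'$ at distinct nodes $i,i'$ have the *phase* $\sigma_{ii'}s_hs_{h'}$.

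The phases with $\sigma_{ii'}\ne0$ are monomials in $x$ of distinct positive degrees. They include those between the two halves of each link. By Weyl's theorem there is a sequence of values of $x$ along which, modulo $2\pi$, the phase between the halves of each link tends to $\pi$ and all other phases tend to $0$.

Let $\omega^2=\sqrt{-1}$, and let $\mathcal H_{i,j}$ be the set of half-links of $j$ at node $i$. Define

$$\hat\xi_{i,j}=\sum_{F\subseteq\mathcal H_{i,j}}(-1)^{|F|}\,e_{\omega\sum_{h\in F}s_h}(W_i).$$

Choose one such function at each node of a set $\mathbf T$, and let $\mathcal H$ be the union of their half-links. By (9), the mean of their product tends to

$$\sum_{F\subseteq\mathcal H}(-1)^{|F|+\#\{\text{links with both halves in }F\}}.$$

This sum factors over links. A link with one half in $\mathcal H$ contributes $1-1=0$, and a link with both halves contributes $1-1-1-1=-2$. These are the moments of keys built from independent centred pairs of covariance $-2$.

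Use $\hat\xi$ in (8), with $\gamma_j=(-2)^{|\mathbf S_j|-1}$, and call the result $\hat g^{\mathbf u}$. By Lemma 2, the coefficients of the polynomial map $\mathbf u\mapsto K(\hat g^{\mathbf u})$ on $\mathbb C^I$ tend to those of the identity. Far enough along the sequence, $\mathbf u\mapsto\mathbf u-K(\hat g^{\mathbf u})$ maps the closed unit polydisc into itself with derivative of norm below $1/2$. Its fixed point $\mathbf u^*$ satisfies $K(\hat g^{\mathbf u^*})=0$. Every principal submatrix of the Jacobian of $\mathbf u\mapsto K(\hat g^{\mathbf u})$ is invertible there.

*Step 4: from complex to real functions.* For each node $i$, take a basis of the real span of the real and imaginary parts of the $\hat\xi_{i,j}$. Let $\mathbf y_i$ list the coefficients of $g_{i,1},\dots,g_{i,k_i-1}$ in that basis. The equations $K_{\mathbf S,\mathbf v}(g)=0$ with $\max\mathbf S=i$ take the form

$$\Lambda_i(\mathbf y_1,\dots,\mathbf y_{i-1})\,\mathbf y_i=0,$$

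where the entries of $\Lambda_i$ are real polynomials. In (8), the coordinates $u_j$ with $\max\mathbf S_j=i$ move only $\mathbf y_i$. Hence $\Lambda_i$ has full row rank at the complex solution of Step 3.

Select a nonzero maximal minor of each $\Lambda_i$ at that solution. Solve for the corresponding coordinates of $\mathbf y_1,\dots,\mathbf y_n$ in turn by Cramer's rule. These coordinates, and the selected minors, become rational functions of the remaining coordinates, with real coefficients. At the complex solution all denominators and selected minors are nonzero, so none vanishes identically. We may therefore choose real values of the remaining coordinates at which none vanishes.

This gives real functions $g^*$ with $K(g^*)=0$. The derivative of $K$ at $g^*$ is block triangular with surjective diagonal blocks $\Lambda_i$, so it has a right inverse $\Xi$. Then $K(g^*+r\,\Xi\mathbf u)=r\mathbf u+O(r^2)$, which gives the inequality in (7) for small $r$. The basis functions are continuous and have finite moments of all orders. Truncating them at a large height makes them bounded and, by Hölder's inequality, preserves the strict inequality. So (7) holds for every nonsingular Gaussian.

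*Step 5: diagrams.* Suppose every pair nonadjacent in $\mathcal B$ is marginally $d$-separated in $\mathcal G$. Then so are any two disjoint sets with no edge of $\mathcal B$ between them, and every SCM with diagram $\mathcal G$ respects $\mathcal B$. By Meek's theorem, such an SCM can be chosen faithful and arbitrarily close to uniform. Its distribution arises from a binning by the first claim.

Conversely, pairs nonadjacent in $\mathcal B$ are independent under every binning. They must therefore be marginally $d$-separated in any diagram to which a binned distribution is faithful. ∎
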